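# A SHORT PROOF OF YEN'S IMPLICIT FUNCTION THEOREM FOR SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

Consider a set-valued map $F:P\times X\to Y$, where $P$ is a topological space and $X,Y$ are Banach spaces, together with its *implicit map*

$$G(p):=\{x\in X\mid 0\in F(p,x)\}.$$

Let $x_0\in G(p_0)$. Assume that the norm of $Y$ is Fréchet differentiable off the origin, that the values of $F$ have elements of least norm, and that $F$ is lower semicontinuous in $p$ and upper semicontinuous in $x$. N. D. Yen [11, Theorem 2.1] proved that if the maps $F(p,\cdot)$ have prederivatives, in the sense of P. H. Sach [10], with Banach constants at least $\gamma>0$ near $(p_0,x_0)$, then a localization of $G$ is nonempty-valued and lower semicontinuous. If $F$ is also jointly lower semicontinuous at $(p_0,x_0)$, he obtained the local estimate $d[x,G(p)]\le\gamma^{-1}d[0,F(p,x)]$. The aim of this note is to give a short proof of this theorem from the definitions alone.

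The proof in [11] rests on Ekeland's principle [4] and a lemma of Sach, and the argument is run again for each conclusion. Later treatments of implicit maps pass through slopes and error bounds, which are also derived from Ekeland's principle [3, 5, 8]. Iterative substitutes for that principle are developed in [6, 7], and the iteration of P. Q. Khanh, A. Y. Kruger and N. H. Thao [7, Theorem 2.13] is the closest to ours.

In the first part of the note we construct one sequence in the graph of $F(p,\cdot)$, defined by one inequality. Summing this inequality shows that the $x$-components converge. Passing to the limit in it shows, after one differentiation, that their limit is a solution. All three conclusions then follow from a single implication, and joint lower semicontinuity is not needed. Remark 1.1 compares the argument with the earlier ones.

In the second part we deduce the pseudo-Lipschitz and inverse function theorems of [11], with every modulus greater than half the one given there, and the stability result for inequalities.

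## 1. PRELIMINARIES

**1.** We write $B(a,r)$ and $\overline B(a,r)$ for the open and closed balls, $d[a,M]$ for the distance from $a$ to $M$, and $\operatorname{gr}\Phi$ for the graph of a set-valued map $\Phi$. The definitions below are those used in [11].

DEFINITION 1.1. Let $\Phi$ be a set-valued map from a topological space into a Banach space. It is *lower semicontinuous* (l.s.c.) at $a$ if, for every $y\in\Phi(a)$ and $\varepsilon>0$, the set $\Phi(x)$ meets $B(y,\varepsilon)$ for all $x$ near $a$. It is *upper semicontinuous* (u.s.c.) at $a$ if, for every $\varepsilon>0$, we have $\Phi(x)\subset\Phi(a)+\overline B(0,\varepsilon)$ for all $x$ near $a$.

**2.** From now on, $X$ and $Y$ are Banach spaces and *the norm of $Y$ is Fréchet differentiable at every nonzero point*.

Let $\mathcal L$ be the class of u.s.c. set-valued maps $t:X\to Y$ such that $t(sh)=s\,t(h)$ for all $s\ge0$ and $h\in X$. Each value $t(h)$ is bounded: since $t(0)\subset\{0\}$, upper semicontinuity at $0$ gives $s\,t(h)\subset\overline B(0,1)$ for small $s>0$. Put $c_t(y^*,h):=\sup\{\langle y^*,y\rangle\mid y\in t(h)\}$.

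DEFINITION 1.2, [10]. The *Banach constant* of $t\in\mathcal L$, denoted by $p(t)$ in [11], is

$$b(t):=-\sup_{\|y^*\|=1}\ \inf_{\|h\|\le1}c_t(y^*,h).$$

DEFINITION 1.3, [10]. We call $t\in\mathcal L$ a *prederivative* of $\Phi:X\to Y$ at $(\bar x,\bar y)\in\operatorname{gr}\Phi$ if, given $\varepsilon>0$, every $x$ close enough to $\bar x$ admits a point $y\in\Phi(x)$ with

$$\langle z^*,y-\bar y\rangle\le c_t(z^*,x-\bar x)+\varepsilon\|x-\bar x\|\qquad(\forall\,\|z^*\|\le1).\tag{1.1}$$

All the results of this note come from the following lemma.

LEMMA 1.1. *Let $\Phi:X\to Y$ be a set-valued map, $a\in X$ and $r,\gamma>0$. Suppose that for each $x\in B(a,r)$:*

*(i) $\Phi$ is u.s.c. at $x$, and $\Phi(x)$ has an element of least norm;*

*(ii) for each $y\in\Phi(x)$ with $\|y\|<\gamma r$, the map $\Phi$ has a prederivative $t$ at $(x,y)$ with $b(t)\ge\gamma$.*

*If $d[0,\Phi(a)]<\gamma r$, then $0\in\Phi(\bar x)$ for some $\bar x\in B(a,r)$.*

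*Proof.* Put $x_1=a$. Choose $y_1\in\Phi(a)$, $\lambda\in(0,\gamma)$ and numbers $\varepsilon_n>0$ such that

$$\sigma:=\|y_1\|+\sum_{n\ge1}\varepsilon_n<\lambda r.$$

Given $(x_n,y_n)$, let $(x_{n+1},y_{n+1})\in\operatorname{gr}\Phi$ minimize the nonnegative function $\|y\|+\lambda\|x-x_n\|$ on $\operatorname{gr}\Phi$ to within $\varepsilon_n$:

$$\|y_{n+1}\|+\lambda\|x_{n+1}-x_n\|\le\|y\|+\lambda\|x-x_n\|+\varepsilon_n\qquad(\forall\,(x,y)\in\operatorname{gr}\Phi).\tag{1.2}$$

Taking $(x,y)=(x_n,y_n)$ and summing, we get

$$\|y_{N+1}\|+\lambda\sum_{n=1}^N\|x_{n+1}-x_n\|\le\sigma\qquad(\forall\,N).$$

Hence $x_n$ converges to a point $\bar x$ with $\|\bar x-a\|\le\sigma/\lambda<r$. Let $\bar y$ be an element of least norm in $\Phi(\bar x)$. Upper semicontinuity gives $\|\bar y\|\le\liminf\|y_n\|\le\sigma<\gamma r$. Letting $n\to\infty$ in (1.2), we obtain

$$\|\bar y\|\le\|y\|+\lambda\|x-\bar x\|\qquad(\forall\,(x,y)\in\operatorname{gr}\Phi).\tag{1.3}$$

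Suppose that $\bar y\ne0$. Let $y^*$ be the derivative of the norm at $\bar y$, so that $\|y^*\|=1$, and let $t$ be given by (ii) at $(\bar x,\bar y)$. Since $b(t)>\lambda$, there are $h\in\overline B(0,1)$ and $\varepsilon>0$ with $c_t(y^*,h)+\varepsilon<-\lambda$. For small $s>0$, (1.1) provides $z_s\in\Phi(\bar x+sh)$ with

$$\langle z^*,z_s-\bar y\rangle\le s\,\big(c_t(z^*,h)+\varepsilon\big)\qquad(\forall\,\|z^*\|\le1).$$

As $t(h)$ is bounded, taking the supremum over $z^*$ gives $\|z_s-\bar y\|=O(s)$. Taking $z^*=y^*$, we then have

$$\|z_s\|=\|\bar y\|+\langle y^*,z_s-\bar y\rangle+o(s)<\|\bar y\|-\lambda s$$

for small $s>0$. This contradicts (1.3) at $(\bar x+sh,z_s)$. Thus $\bar y=0$. ∎

*Remark 1.1.* Inequality (1.3) is the non-strict form of Ekeland's conclusion [4], so the first half of the proof establishes the part of his principle that is needed. It is shorter than the earlier arguments for the following reasons.

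- The classical proof selects points from nested sets $\{x\mid f(x)+\lambda\|x-x_n\|\le f(x_n)\}$ and uses their closedness and the transitivity of the associated order. In (1.2) the minimization is over the whole graph, and no order is involved.
- The iterations in [7, Theorem 2.13] and [6, Lemmas 2.4, 2.5] compare each step with the largest available gain or step length. One must show that this quantity tends to zero, and treat termination separately. In (1.2) the errors are fixed beforehand, so neither task arises.
- No slope is introduced, and no restriction to a closed ball is made. The local hypotheses are used only at the limit $\bar x$.

The idea of iterating approximate minimization with summable errors is borrowed from the proximal point method [9]; see [1] for such algorithms with general costs of moving. The second half of the proof is the computation of Sach and Yen [10, 11], carried out along a single ray.

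## 2. LOWER SEMICONTINUITY OF THE IMPLICIT MAP

Let $P$ be a topological space, $F:P\times X\to Y$ a set-valued map, and $0\in F(p_0,x_0)$. Fix open neighbourhoods $A$ of $p_0$ and $D$ of $x_0$. In this section we assume that $F(p,x)$ has an element of least norm for each $(p,x)\in A\times D$.

THEOREM 2.1. *Let $\gamma>0$ and $0<\rho\le\infty$. Suppose that:*

*(a) $F(\cdot,x)$ is l.s.c. on $A$ for each $x\in D$, and $F(p,\cdot)$ is u.s.c. on $D$ for each $p\in A$;*

*(b) whenever $(p,x)\in A\times D$, $y\in F(p,x)$ and $\|y\|<\rho$, the map $F(p,\cdot)$ has a prederivative $t$ at $(x,y)$ with $b(t)\ge\gamma$.*

*Then there are open neighbourhoods $U\subset A$ of $p_0$ and $V\subset D$ of $x_0$ such that:*

*1. $\widetilde G(p):=G(p)\cap V$ is nonempty for every $p\in U$;*

*2. $\widetilde G$ is l.s.c. on $U$;*

*3. for every $(p,x)\in U\times V$,*

$$d[x,G(p)]\le\frac1\gamma\,d[0,F(p,x)].\tag{2.1}$$

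*Proof.* Choose $\delta>0$ with $B(x_0,3\delta)\subset D$ and $2\gamma\delta\le\rho$. For $p\in A$, $x\in B(x_0,\delta)$ and $0<r\le2\delta$, Lemma 1.1 applied to $F(p,\cdot)$ gives

$$d[0,F(p,x)]<\gamma r\ \Longrightarrow\ G(p)\cap B(x,r)\ne\emptyset.\tag{2.2}$$

For fixed $x$ and $r$, the points $p\in A$ satisfying the premise form an open set, by (a). Put

$$V=B(x_0,\delta),\qquad U=\{p\in A\mid d[0,F(p,x_0)]<\gamma\delta\}.$$

1. Apply (2.2) with $x=x_0$ and $r=\delta$.

2. Let $p\in U$, $x\in\widetilde G(p)$ and $0<r\le\delta-\|x-x_0\|$. The premise of (2.2) holds at $p$, hence at all $p'$ near $p$. For these $p'$, the set $G(p')$ meets $B(x,r)\subset V$.

3. Let $(p,x)\in U\times V$ and $r=d[x,G(p)]$. By conclusion 1, $r<2\delta$. If (2.1) failed, then $r>0$ and (2.2) would give a point of $G(p)$ at distance less than $r$ from $x$, which is absurd. ∎

*Remark 2.1.* The case $\rho=\infty$ contains Theorem 2.1 of [11], and the case $\rho<\infty$ contains its local version, Theorem 2.2 of [11]. The joint lower semicontinuity of $F$ at $(p_0,x_0)$, assumed there for (2.1) and for the local version, has not been used. Criteria for such estimates without it are known in the slope setting [8]. The relation between (2.1) and (2.2) is also standard; see [3, Proposition 1.5].

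## 3. THE PSEUDO-LIPSCHITZ PROPERTY

In this section $P$ is a normed space.

DEFINITION 3.1, [2]. A set-valued map $H:P\to X$ is *pseudo-Lipschitz* around $(p_0,x_0)\in\operatorname{gr}H$ with modulus $k$ if there are neighbourhoods $U'$ of $p_0$ and $V',V''$ of $x_0$ such that, for all $p,p'\in U'$,

$$\emptyset\ne H(p)\cap V'\subset\big(H(p')\cap V''\big)+k\|p-p'\|\,\overline B(0,1).$$

THEOREM 3.1. *Keep the assumptions of Theorem 2.1, but replace the lower semicontinuity in (a) by the following condition:*

*(c) there is $l>0$ such that $F(p,x)\subset F(p',x)+l\|p-p'\|\,\overline B(0,1)$ for all $p,p'\in A$ and $x\in D$.*

*Then the conclusions of Theorem 2.1 hold, and both $\widetilde G$ and $G$ are pseudo-Lipschitz around $(p_0,x_0)$ with any modulus $k>l/\gamma$.*

*Proof.* Condition (c) implies lower semicontinuity in $p$, so Theorem 2.1 and its proof supply $U$ and $V=B(x_0,\delta)$. Put $V'=B(x_0,\delta/2)$ and $V''=V$. By conclusion 2, there is a neighbourhood $U'\subset U$ of $p_0$ such that $G(p)$ meets $V'$ for all $p\in U'$. Shrink it so that $k\operatorname{diam}U'\le\delta/2$.

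For distinct $p,p'\in U'$ and $x\in G(p)\cap V'$, (2.1) and (c) give

$$d[x,G(p')]\le\frac1\gamma\,d[0,F(p',x)]\le\frac l\gamma\|p-p'\|<k\|p-p'\|.$$

So some $x'\in G(p')$ satisfies $\|x-x'\|<k\|p-p'\|\le\delta/2$, and this point lies in $V$. ∎

The choice $k=2l/\gamma$ gives Theorem 3.1 and Remark 3.1 of [11].

THEOREM 3.2 (Inverse function theorem). *Let $\Phi:X\to Y$ be u.s.c., let $y_0\in\Phi(x_0)$, and let every $y\in Y$ have a nearest point in every $\Phi(x)$. Suppose that, for some $\gamma>0$, the map $\Phi$ has a prederivative $t$ with $b(t)\ge\gamma$ at each point of its graph near $(x_0,y_0)$. Then there are neighbourhoods $U$ of $y_0$ and $V$ of $x_0$ such that:*

*1. the map $y\mapsto\Phi^{-1}(y)\cap V$ is nonempty-valued and l.s.c. on $U$;*

*2. $d[x,\Phi^{-1}(y)]\le\gamma^{-1}d[y,\Phi(x)]$ for all $(y,x)\in U\times V$;*

*3. $\Phi^{-1}$ is pseudo-Lipschitz around $(y_0,x_0)$ with any modulus $k>1/\gamma$.*

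*Proof.* Apply Theorem 3.1 to $F(p,x)=\Phi(x)-p$, with $P=Y$, $p_0=y_0$, $l=1$, and with $A$, $D$, $\rho$ small enough. ∎

*Example.* The constants cannot be improved. Take $X=c_0$, $P=Y=\mathbb R$, $f(x)=\sum_{n\ge1}2^{-n}x_n$ and $F(p,x)=\{f(x)-p\}$. The hypotheses of Theorem 3.1 hold with $t=f$ and $\gamma=l=1$, and (2.1) is an equality. Since $|f(h)|<\|h\|$ for $h\ne0$, the map $G$ is not pseudo-Lipschitz with modulus $l/\gamma=1$.

## 4. APPLICATION: PERTURBED INEQUALITIES

Let $P$ again be a topological space and $K\subset Y$ a closed convex cone. Write $y\le0$ when $-y\in K$. Let $f$ map an open set $\Omega\subset P\times X$ into $Y$, with $f(p_0,x_0)\le0$. As in [11], the point $(p_0,x_0)$ is *stable* if, for every $\varepsilon>0$, the inequality $f(p,x)\le0$ has a solution $x\in B(x_0,\varepsilon)$ for all $p$ near $p_0$.

COROLLARY 4.1. *Suppose that $f$ is continuous and that, for some $\gamma>0$ and all $(p,x)$ near $(p_0,x_0)$, the map $f(p,\cdot)$ has a prederivative $t$ at $(x,f(p,x))$ with $b(t)\ge\gamma$. Then $(p_0,x_0)$ is stable.*

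*Proof.* Put $F(p,x)=\{f(p,x)-f(p_0,x_0)\}$ on $\Omega$ and $F(p,x)=\emptyset$ elsewhere. Theorem 2.1 applies on a small product $A\times D\subset\Omega$. By conclusion 2, for all $p$ near $p_0$ there is $x\in B(x_0,\varepsilon)$ with $f(p,x)=f(p_0,x_0)\le0$. ∎

*Remark 4.1.* This is Corollary 4.1 of [11], without the assumption made there that $K\cap\overline B(0,1)$ is compact.
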